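# Optimal Regret Bounds and Sequential Experimental Design for Estimate-then-Optimize in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimate-then-optimize fits the parameter of a model and then optimizes the fitted model. Tan and Frazier bounded its regret by a first-order term, which guides experimental design, plus the fourth power of the estimation error. For a high- or infinite-dimensional parameter, this remainder can dominate. We find the smallest remainder that can replace it when the data are $n$ noisy linear measurements.

Let the parameter lie in a Sobolev ellipsoid of order $\alpha$, and let the gradient of the objective have smoothness $s\ge2$ in the parameter. A batched design with a linearly corrected optimization step has expected regret at most $(1+\eta)\Phi/n+C\psi_n$ for any fixed $\eta>0$. Here $\Phi$ is the first-order constant of the best design for the true parameter, and, apart from a logarithm at $\alpha=1/2$,
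$$\psi_n\asymp n^{-\min\left\{\frac{4\alpha}{2\alpha+1},\ \frac{4\alpha+1}{2\alpha+2},\ \frac{s\alpha}{\alpha+1}\right\}}.$$
No sequential design and decision rule has a remainder of smaller order. For $s\ge3$, regret of order $1/n$ can be guaranteed exactly when $\alpha>1/2$. The earlier remainder is this small only when $\alpha\ge1$, and designs fixed in advance cannot guarantee $1/n$ for any $\alpha$.

## 1 Introduction

Suppose that a decision $x\in\mathbb R^d$ should minimize a cost $f(x,\theta^*)$, where $\theta^*$ has far more components than $x$ and must be learned from an experiment. For instance, one may wish to:

- set a few prices, where $\theta^*$ lists the coefficients of a demand curve;
- size a structure, where $\theta^*$ is a spatial load that sensors report through weighted averages;
- tune a controller, where $\theta^*$ is the impulse response of a system probed with inputs of bounded energy.

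Estimate-then-optimize computes an estimate $\hat\theta$ and returns a minimizer $\hat x$ of $f(\cdot,\hat\theta)$. For smooth unconstrained problems with true optimum $x^*$, Tan and Frazier (2022, Theorem 3.4) prove
$$f(\hat x,\theta^*)-f(x^*,\theta^*)\le\frac{4\beta_1}{\rho^2}\Big(\|D(\hat\theta-\theta^*)\|^2+\frac{\beta_2^2}{4}\|\hat\theta-\theta^*\|^4\Big).\tag{1}$$
Here $D$ is the mixed derivative of $f$ at $(x^*,\theta^*)$, $\rho$ is a strong convexity constant, and $\beta_1,\beta_2$ are smoothness constants. If $\hat\theta$ has covariance $\Sigma/n$, the two terms have sizes $\operatorname{Tr}(D\Sigma D^\top)/n$ and $(\operatorname{Tr}\Sigma/n)^2$. Their Theorem 4.4 treats the second as negligible, and their design minimizes the first. They leave infinite-dimensional parameters as a future direction.

With many parameters, the second term is not negligible. On a Sobolev ellipsoid of order $\alpha$, its worst-case size is at least of order $n^{-2\alpha/(\alpha+1)}$ for every design and estimator (Appendix A.5).

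We obtain a regret bound in which both terms are optimal. The leading term has the sharp constant and is evaluated at the best design for the unknown $D$. The remainder is polynomially smaller than that of (1) for every $\alpha>0$ once the smoothness $s$ exceeds $2$. A lower bound over all sequential designs matches it for every $\alpha$ and $s$. At $s=2$, the smoothness used in (1), the lower bound shows that the order of the quartic term cannot be improved.

Our bound allows convex constraints and needs only finitely many moments of the noise. In return, we assume Lipschitz second derivatives and collect the data in a bounded number of batches.

Section 2 discusses earlier work. Section 3 gives a deterministic regret bound, and Section 4 states the main theorem and its converse. Section 5 describes the design, Section 6 gives examples, and Section 7 concludes. Proofs are in Appendix A.

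## 2 Related Work

The closest work is Tan and Frazier (2022), whose quartic remainder parallels that of orthogonal statistical learning (Foster and Syrgkanis, 2023). In fixed dimension the first-order term is well understood. Elmachtoub et al. (2023) derive the limiting regret of estimate-then-optimize. Chaudhuri et al. (2015), Wagenmaker et al. (2021) and Higbee (2026) give sequential designs that compete with the best design for the true parameter. Our leading constant is the classical one from this theory (Elfving, 1952; Pukelsheim, 2006). Our concern is the optimal remainder, which determines when that constant can be reached.

Bias reduction for smooth functionals goes back to Ibragimov et al. (1986) and Nemirovski (2000). Recent results include Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). In these papers the sampling scheme is given. We use their Taylor expansion about a pilot estimate, and in finite dimension we use the Koltchinskii–Li estimator of the nonlinear terms. Our truncation of the cubic term is in the spirit of Robins et al. (2008), and the bump functions in our lower bound follow Nemirovski. Theorem 5.1 shows that no estimator reaches our rates on a design fixed in advance.

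For quadratic functionals in white noise, the parametric rate begins at $\alpha=1/4$ (Donoho and Nussbaum, 1990; Fan, 1991). There each observation reports on all coordinates, whereas ours is a single number. In our measurement model, Maiti et al. (2026) estimate $\|\theta\|$ in $\mathbb R^p$ to accuracy $\epsilon$ with $O(p/\epsilon^2)$ adaptive measurements. The preprint arXiv:2612.11476 proves this optimal and shows that deterministic fixed designs need order $p^{3/2}/\epsilon^2$. Thus the saving we exploit, and the single-scale case of our first lower bound, were known for the norm. To our knowledge, the rates for general smooth objectives in infinite dimension are new.

Finally, correcting a surrogate objective by a linear term is familiar from distributed estimation (Shamir et al., 2014; Jordan et al., 2019). Bayesian lower bounds for adaptive linear measurements appear in Arias-Castro et al. (2013).

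## 3 General Regret Bound for Corrected Estimate-then-Optimize

Let $\mathbb X\subseteq\mathbb R^d$ be closed and convex. Let $\Theta$ be a compact convex subset of the unit ball of $\mathbb R^p$ or $\ell_2$. Write $F=\nabla_xf$, $x^*(\theta)=\arg\min_{x\in\mathbb X}f(x,\theta)$ and $x^*=x^*(\theta^*)$, and put
$$\operatorname{Reg}(x)=f(x,\theta^*)-f(x^*,\theta^*),\qquad H=\partial_xF(x^*,\theta^*),\qquad D=\partial_\theta F(x^*,\theta^*).$$
Linear and multilinear maps carry their operator norms. Fix $s\ge2$ and let $m=\lceil s\rceil-1$.

**Assumption 3.1 (Strong Convexity).** On $\mathbb X\times\Theta$ we have $\partial_xF\succeq\rho I$, where $\rho>0$.

**Assumption 3.2 (Smoothness of Order $s$).** The derivatives below exist near $\mathbb X\times\Theta$, and for some $L\ge\rho$ the following hold on that set.

- $\partial_xF$ and $\partial_\theta F$ are bounded by $L$ and are $L$-Lipschitz in each argument.
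- $\|\partial_\theta^kF\|\le L$ for $1\le k\le m$, and $\|\partial_\theta^mF(x,\theta)-\partial_\theta^mF(x,\theta')\|\le L\|\theta-\theta'\|^{s-m}$.

Given an estimate $z\in\Theta$ and a vector $b\in\mathbb R^d$, the *corrected decision* is
$$\hat x(z,b)=\arg\min_{x\in\mathbb X}\{f(x,z)+\langle b,x\rangle\}.$$
Write $\delta=\theta^*-z$ for the estimation error and $c(x)=F(x,\theta^*)-F(x,z)$ for the error in the fitted gradient.

**Theorem 3.3.** *Under these assumptions, let $\hat x=\hat x(z,b)$ and $v=b-c(x^*)$. Then $\|\hat x-x^*\|\le\|v\|/\rho$ and*
$$\sqrt{2\operatorname{Reg}(\hat x)}\le\|H^{-1/2}v\|+C\big(\|\delta\|+\min\{1,\|v\|\}\big)\|v\|,$$
*where $C$ depends only on $\rho$ and $L$.*

For $b=0$ we have $v=-D\delta+O(\|\delta\|^2)$, which gives a bound of the form (1) with constraints allowed. To do better, we design the experiment to estimate the $d$ numbers $c(x^*)$.

## 4 Regret Bound for Noisy Linear Measurements

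**Assumption 4.1 (Measurements).** At time $t$ the experimenter chooses $a_t\in\mathcal A$, possibly at random and using earlier data, and observes $y_t=\langle a_t,\theta^*\rangle+\varepsilon_t$. The errors are i.i.d. with mean zero, variance at most one, and $\mathbb E|\varepsilon_t|^{2s}<\infty$.

A *procedure* takes at most $n$ measurements and returns a decision. It knows $f$, $\Theta$ and the constants in the assumptions.

**Assumption 4.2 (Parameter and Design Sets).** One of the following settings holds.

*Setting I (infinite dimension).* The set $\mathcal A$ is the unit ball of $\ell_2$, and $\Theta\subseteq\mathcal E_\alpha=\{\theta:\sum_kk^{2\alpha}\theta_k^2\le1\}$ with $\alpha>0$. Put $\kappa=1$, $r_n^2=n^{-\alpha/(\alpha+1)}$, and
$$q_n=\begin{cases}n^{-4\alpha/(2\alpha+1)},&\alpha<1/2,\\ (\log n)/n,&\alpha=1/2,\\ n^{-(4\alpha+1)/(2\alpha+2)},&\alpha>1/2.\end{cases}$$

*Setting F (finite dimension).* The set $\mathcal A$ is a compact spanning subset of the unit ball of $\mathbb R^p$. Fix any nonsingular design, with weights $w_i$ summing to one on points $a_i\in\mathcal A$, and let $\Sigma=(\sum_iw_ia_ia_i^\top)^{-1}$. Put $\kappa=\|\Sigma\|$, $r_n^2=\operatorname{Tr}\Sigma/n$, and $q_n=\|\Sigma\|\operatorname{Tr}\Sigma/n^2$.

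Setting I is our main concern. Setting F is simpler and allows a direct comparison with (1). In both, $r_n$ is the scale of the error in estimating $\theta^*$, so the remainder in (1) has size $r_n^4$. Ours will be
$$\psi_n=q_n+r_n^{2s}.$$
From now on, constants (including those in $\lesssim$, $\asymp$ and $O$) depend only on $d,s,\rho,L,\alpha$, $\mathbb E|\varepsilon_t|^{2s}$ and the tolerance $\eta$ below. They do not depend on $p$, $\Sigma$ or $n$.

For a bounded linear map $M$ into $\mathbb R^d$, define the norm
$$N(M)=\min\Big\{\sum_i\|u_i\|:\ M=\sum_iu_ia_i^\top,\ u_i\in\mathbb R^d,\ a_i\in\mathcal A\Big\},$$
and let $\Phi(\theta^*)=\frac12N(H^{-1/2}D)^2$. When $\mathcal A$ is the unit ball, $N$ is the nuclear norm. The first lemma is a form of Elfving's construction.

**Lemma 4.3.** *We have $N(M)\le d\sqrt\kappa\,\|M\|$. In Setting F, also $N(M)^2\le\operatorname{Tr}(M\Sigma'M^\top)$ for the matrix $\Sigma'$ of every nonsingular design. For an integer budget $\nu\ge1$, there is an unbiased estimate of $M\theta^*$ whose error $\zeta$ satisfies*
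$$\mathbb E\|\zeta\|^2\le N(M)^2/\nu,\qquad\mathbb E\|\zeta\|^4\lesssim N(M)^4/\nu^2.$$
*It uses at most $\nu+d$ measurements in Setting I and $\nu+dp+1$ in Setting F.*

The second lemma is the main step. It concerns the nonlinear part of $c$, namely $Q(x)=c(x)-\partial_\theta F(x,z)\delta$.

**Lemma 4.4.** *Let $\nu\ge3$ and $r_\nu\le1$. With $O(\nu)$ measurements one obtains a pilot $z\in\Theta$ with $\mathbb E\|\delta\|^{2s}\lesssim r_\nu^{2s}$. For any $x\in\mathbb X$ determined by the data so far, $O(\nu)$ further measurements give an estimate $\hat Q(x)$ with $\mathbb E\|\hat Q(x)-Q(x)\|^2\lesssim\psi_\nu$.*

Together they give the main result.

**Theorem 4.5.** *Under Assumptions 3.1, 3.2, 4.1 and 4.2, for every $\eta\in(0,1]$ and $n\ge1$, the procedure of Section 5 satisfies*
$$\mathbb E\operatorname{Reg}(\hat x)\le(1+\eta)\frac{\Phi(\theta^*)}{n}+C\psi_n\qquad\text{for all }\theta^*\in\Theta.$$

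In Setting F, Lemma 4.3 gives $\Phi\le\operatorname{Tr}(D\Sigma'D^\top)/(2\rho)$ for every design $\Sigma'$. So $\Phi/n$ is smaller than the leading term of (1) by a factor of at least $8\beta_1/\rho$, even if the design in (1) is chosen with knowledge of $D$.

The remainder cannot be reduced, even if the leading term is multiplied by an arbitrary constant.

**Theorem 4.6.** *Let the noise be standard normal. Consider Setting I with $\Theta=\mathcal E_\alpha$, or Setting F with $\Theta=\mathcal A$ the unit ball, $\Sigma=pI$ and $n\ge p^2$. There is a constant $c_1>0$ with the following property. Let $A\ge0$, and let $n$ (in Setting I) or $p$ (in Setting F) be sufficiently large, depending on $A$. Then there is an $f$ satisfying Assumptions 3.1 and 3.2 for which every procedure has*
$$\sup_{\theta^*\in\Theta}\Big\{\mathbb E\operatorname{Reg}(\hat x)-A\frac{\Phi(\theta^*)}{n}\Big\}\ge c_1\psi_n.$$

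**Corollary 4.7.** *In Setting I with $\Theta=\mathcal E_\alpha$ and standard normal noise, as $n\to\infty$,*
$$\sup_f\ \inf_{\text{procedures}}\ \sup_{\theta^*}\ \mathbb E\operatorname{Reg}(\hat x)\asymp n^{-1}+\psi_n.$$
*This has order $1/n$ if and only if $\alpha>1/2$ and $\alpha\ge1/(s-1)$. When $\psi_n=o(1/n)$, the factor $1+\eta$ in Theorem 4.5 cannot be replaced by a constant below one.*

**Remark.** Suppose that $x^*$ is interior, as in (1), so that $\frac\rho2\|x-x^*\|^2\le\operatorname{Reg}(x)\le\frac L2\|x-x^*\|^2$. Two variants follow.

1. The rates are attained by an uncorrected decision $x^*(\hat\theta)$. Choose $\hat\theta\in\Theta$ to minimize $\|x^*(\theta)-\hat x\|$. Then $\|x^*(\hat\theta)-x^*\|\le2\|\hat x-x^*\|$, so the regret grows by a factor of at most $4L/\rho$.
2. The usual median device gives a high-probability bound. Run the procedure $t$ times with budget $\lfloor n/t\rfloor$, and return the output that is the center of the smallest ball containing a majority of the outputs. By the Markov and Hoeffding inequalities, its regret is $O(t\Phi/n+\psi_{\lfloor n/t\rfloor})$ with probability at least $1-e^{-t/8}$.

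## 5 Application to Experimental Design

Let $\nu=\lfloor c_\eta n\rfloor$ for a small constant $c_\eta>0$. Put $\nu_i=\nu$ for $i<m$ and $\nu_m=\lceil n/\sqrt{1+\eta}\,\rceil$. If $\nu<3$ or $r_\nu>1$, return $x^*(z)$ for an arbitrary $z\in\Theta$.

Otherwise, compute the pilot $z$ of Lemma 4.4 and set $b_0=0$ and $x_0=x^*(z)$. For $i=1,\dots,m$, do the following.

1. Let $H_i=\partial_xF(x_{i-1},z)$ and $D_i=\partial_\theta F(x_{i-1},z)$.
2. Estimate $H_i^{-1/2}D_i\theta^*$ by Lemma 4.3 with budget $\nu_i$. Multiply by $H_i^{1/2}$ and subtract $D_iz$, which gives an estimate of $D_i\delta$.
3. Add $\hat Q(x_{i-1})$ to obtain $b_i$, and set $x_i=\hat x(z,b_i)$.

Return $\hat x=x_m$. The procedure uses at most $2m+1$ batches and $\nu_m+O(\nu)$ measurements, which is at most $n$ when $c_\eta$ is small.

Step 2 is the design of Tan and Frazier, weighted by the curvature and evaluated at the pilot. The gain in infinite dimension comes from Step 3. To estimate a quadratic term $T[\delta,\delta]$, we first sample coordinates to obtain a noisy unbiased estimate $U$ of part of $\delta$. We then treat the random linear map $T[U,\cdot]$ as a new design target and measure it directly. We do this block by block, always placing the factor with the highest coordinates in the measured slot. That factor never has to be estimated coordinate by coordinate.

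Sequential data collection is necessary for these rates.

**Theorem 5.1.** *In the setting of Corollary 4.7, for all large $n$ there is an $f$ satisfying Assumptions 3.1 and 3.2 with the following property. If $a_1,\dots,a_n$ are chosen before any response is seen, possibly at random and with knowledge of $f$, then every decision rule has*
$$\sup_{\theta^*}\mathbb E\operatorname{Reg}(\hat x)\gtrsim n^{-2\alpha/(2\alpha+1)}(\log n)^{-2\alpha s}.$$

This is polynomially larger than $n^{-1}+\psi_n$ for every $\alpha>0$ and $s\ge2$.

## 6 Examples

### 6.1 A Nonparametric Model

Take Setting I with $s\ge4$. An example is $f(x,\theta)=\frac12x^2-x\langle\theta,B\theta\rangle$ for a bounded operator $B$, where a capacity $x$ should match the energy of a load $\theta$. The table lists exponents of $1/n$, so larger is better.

| Quantity | General $\alpha$ | $\alpha=\frac14$ | $\alpha=\frac23$ | $\alpha=2$ |
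|---|---|---|---|---|
| Lower bound for fixed designs, worst $f$ | $\frac{2\alpha}{2\alpha+1}$ | $1/3$ | $4/7$ | $4/5$ |
| Remainder in (1) | $\frac{2\alpha}{\alpha+1}$ | $2/5$ | $4/5$ | $4/3$ |
| Usual quadratic correction | $\frac{8\alpha}{4\alpha+3}$ | $1/2$ | $16/17$ | $16/11$ |
| Remainder in Theorem 4.5 | $\min\{\frac{4\alpha}{2\alpha+1},\frac{4\alpha+1}{2\alpha+2}\}$ | $2/3$ | $11/10$ | $3/2$ |

The third row estimates the quadratic term from equal samples of the first $P$ coordinates, and balances the variance $P^3/n^2$ against the squared bias $P^{-4\alpha}$. At $\alpha=2/3$, only the last row is negligible compared with $1/n$.

### 6.2 Many Parameters in a Linear Model

Take Setting F with $d=1$ and $\Sigma=pI$. If only single coordinates can be sampled, as in Section 6.1 of Tan and Frazier with unit variances, then $\Phi=\|D\|_1^2/(2H)$. If every unit vector can be measured, then $\Phi=\|D\|_2^2/(2H)$.

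In both cases the remainder $p^4/n^2$ becomes $p^3/n^2+(p^2/n)^s$. For $s\ge3$, this is $o(1/n)$ as soon as $n\gg p^3$, whereas (1) requires $n\gg p^4$.

## 7 Conclusion

We determined the optimal remainder in the regret bound for estimate-then-optimize with linear measurements on Sobolev ellipsoids. A design with a bounded number of batches attains it together with the sharp first-order term.

Several questions remain. Our constants depend on the dimension of the decision, and the procedure uses $\alpha$ and $s$. The lower bounds match the upper bounds when every unit vector can be measured. We have not determined the optimal remainder for general restricted design sets or for nonlinear response models.

## A Proofs

We use two standard facts. For fixed vectors $u_t$ in a Hilbert space and $2\le k\le2s$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\Big\|\sum_tu_t\varepsilon_t\Big\|^k\lesssim\Big(\sum_t\|u_t\|^2\Big)^{k/2}.\tag{2}$$
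If $\xi$ is centered with covariance at most $\sigma^2I$, and $B$ is a linear map into $\mathbb R^d$, then
$$\mathbb E\|B\xi\|^2\le d\sigma^2\|B\|^2.\tag{3}$$
We also note that $\|\delta\|\le2$ always, and that in both settings
$$\kappa/\nu\le r_\nu^2,\qquad\kappa r_\nu^2/\nu\le q_\nu\qquad(\nu\ge3).\tag{4}$$

### A.1 Proof of Theorem 3.3

Since $c(x)=\int_0^1\partial_\theta F(x,z+t\delta)\delta\,dt$, we have
$$\|c(x)\|\le L\|\delta\|,\qquad\|c(x)-c(x')\|\le L\|\delta\|\,\|x-x'\|.\tag{5}$$
Let $u=\hat x-x^*$. The optimality conditions for $\hat x$ and $x^*$ give
$$\langle F(\hat x,z)+b,u\rangle\le0\le\langle F(x^*,z)+c(x^*),u\rangle.$$
Subtracting and using strong convexity yields $\rho\|u\|^2\le-\langle v,u\rangle$. Hence $\|u\|\le\|v\|/\rho$.

Next expand $f(\cdot,\theta^*)$ about $\hat x$. For the Hessian $\bar H$ at some point between $\hat x$ and $x^*$,
$$\begin{aligned}\operatorname{Reg}(\hat x)&=\langle F(\hat x,\theta^*),u\rangle-\tfrac12u^\top\bar Hu\\&\le\langle c(\hat x)-b,u\rangle-\tfrac12u^\top\bar Hu\le\tfrac12\|\bar H^{-1/2}(b-c(\hat x))\|^2.\end{aligned}$$
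By (5), $b-c(\hat x)$ differs from $v$ by at most $L\|\delta\|\|v\|/\rho$. The maps $S\mapsto S^{\pm1/2}$ are bounded and Lipschitz on $\{\rho I\preceq S\preceq LI\}$, so $\|\bar H^{-1/2}-H^{-1/2}\|\le C\min\{1,\|v\|\}$. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 4.3

In Setting I, the singular value decomposition attains $N(M)$ with at most $d$ terms, and $N(M)\le d\|M\|$.

In Setting F, the unit ball of $N$ is the convex hull of the compact set $\{ua^\top:\|u\|=1,\ a\in\mathcal A\}$. By Carathéodory's theorem, $N(M)$ is attained with at most $dp+1$ terms. For a design with weights $w_i'$ and matrix $\Sigma'$, we have $M=\sum_iw_i'(M\Sigma'a_i)a_i^\top$. Cauchy–Schwarz then gives
$$N(M)^2\le\sum_iw_i'\|M\Sigma'a_i\|^2=\operatorname{Tr}(M\Sigma'M^\top).$$
Taking $\Sigma'=\Sigma$ gives $N(M)^2\le d\kappa\|M\|^2$.

For $M\ne0$, take an optimal decomposition with all $u_i\neq0$. Measure $a_i$ exactly $n_i=\lceil\nu\|u_i\|/N(M)\rceil$ times, and let $\bar y_i$ be the mean response. The estimate $\sum_iu_i\bar y_i$ is unbiased, with mean squared error at most $\sum_i\|u_i\|^2/n_i\le N(M)^2/\nu$. The fourth moment bound follows from (2). ∎

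### A.3 Proof of Lemma 4.4

Write $r=r_\nu$ and $T_k=\partial_\theta^kF(x,z)$. Let $\mathbb E'$ denote expectation given the data that determine $z$ and $x$. For $1\le k_0\le m$, Taylor's theorem gives
$$\Big\|Q(x)-\sum_{k=2}^{k_0}\frac{T_k[\delta,\dots,\delta]}{k!}\Big\|\lesssim\|\delta\|^{\min\{s,k_0+1\}}.\tag{6}$$

**Setting F.** Since $\operatorname{Tr}\Sigma^{-1}\le1$, we have $\nu\ge\operatorname{Tr}\Sigma\ge p^2$. By Carathéodory's theorem, we may assume that the reference design has at most $2p^2$ points.

Measure each $a_i$ exactly $\lceil\nu w_i\rceil$ times, at total cost $O(\nu)$, and put $\tilde\theta=\Sigma\sum_iw_ia_i\bar y_i$. This estimate is unbiased with covariance at most $\Sigma/\nu$. By (2), $\mathbb E\|\tilde\theta-\theta^*\|^{2s}\lesssim r^{2s}$. Let $z$ be its projection onto $\Theta$, which does not increase the error.

Let $U^1,\dots,U^m$ be fresh independent copies of $\tilde\theta$, each with $z$ subtracted. Set $\hat Q=\sum_{k=2}^mT_k[U^1,\dots,U^k]/k!$. We have
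$$T_k[U^1,\dots,U^k]-T_k[\delta,\dots,\delta]=\sum_{i=1}^kT_k[U^1,\dots,U^{i-1},U^i-\delta,\delta,\dots,\delta].$$
By (3), each summand has conditional second moment $O\big((\kappa/\nu)(\|\delta\|^2+r^2)^{k-1}\big)$. The expectation of this is $O(\kappa r^2/\nu)=O(q_\nu)$. Now apply (6) with $k_0=m$.

**Setting I.** We proceed in five steps.

*Step 1: blocks and pilot.* Let $P_0=\lceil\nu^{1/(2\alpha+2)}\rceil$ and $P_j=2^jP_0$. Let $J$ be the least $j\ge0$ with $P_j\ge\nu^{1/(2\alpha+1)}$. Then $P_0^{-\alpha}\asymp r$ and $J+1\lesssim\log\nu$. Moreover,
$$P_j^{-2\alpha}\le P_j^2/\nu\quad(j\ge0),\qquad P_J^{-4\alpha}\asymp P_J^2/\nu^2\asymp\nu^{-4\alpha/(2\alpha+1)}\lesssim q_\nu.\tag{7}$$
Let $\Pi_0$ project onto the first $P_0$ coordinates, and let $\Pi_j$ project onto those in $(P_{j-1},P_j]$. Write $\Pi_{>j}=\sum_{l>j}\Pi_l$, $\delta_j=\Pi_j\delta$, and $\delta_{\ge j}=\sum_{l\ge j}\delta_l$.

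Estimate each of the first $P_0$ coordinates by the mean of $\lceil\nu/P_0\rceil$ measurements, and estimate the others by zero. Project the result onto $\Theta$ to obtain $z$. By (2),
$$\mathbb E\|\delta\|^{2s}\lesssim(P_0^2/\nu+P_0^{-2\alpha})^s\lesssim r^{2s}.$$
Put $\Lambda=1+\|\delta\|/r$, so that $\mathbb E\Lambda^{2s}\lesssim1$. Then
$$\|\delta_{\ge j}\|\lesssim\Lambda P_j^{-\alpha}\qquad(j\ge0).\tag{8}$$
For $j=0$ this follows from the definition of $\Lambda$. For $j\ge1$ it holds because $\delta/2\in\mathcal E_\alpha$.

*Step 2: reduction.* Take $k_0=\min\{m,2\}$ if $\alpha\ge1/2$, and $k_0=\min\{m,3\}$ if $\alpha<1/2$. In the first case $r^6\le q_\nu$, and in the second $r^8\le q_\nu$. Hence the right side of (6) has second moment $O(\psi_\nu)$.

For $2\le k\le k_0$, we will construct random linear maps $M_k$ such that
$$\mathbb E'\Big\|M_k\delta-\frac{T_k[\delta,\dots,\delta]}{k!}\Big\|^2+\frac{\mathbb E'\|M_k\|^2}{\nu}\lesssim\Lambda^{2k}q_\nu.\tag{9}$$
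Given these, let $M=\sum_{k=2}^{k_0}M_k$. Estimate $M\theta^*$ by Lemma 4.3 with budget $\nu$, and subtract $Mz$ to obtain $\hat Q$. This adds a mean squared error of $O(\|M\|^2/\nu)$. Since $k\le m<s$, we have $\mathbb E\Lambda^{2k}\lesssim1$, so (9) proves the lemma.

*Step 3: coordinate samples.* For $0\le j\le J$, let
$$w_j=\frac1{J+1}+\frac1{(j+1)^2}+\frac1{(J-j+1)^2}.$$
These weights sum to less than $5$. Measure each coordinate of block $j$ exactly $\lceil\nu w_j/P_j\rceil$ times. The total cost is at most $5\nu+P_J=O(\nu)$.

Let $U_j$ be the vector of sample means in block $j$, minus $\Pi_jz$. The $U_j$ are conditionally independent with means $\delta_j$ and covariances at most $\sigma_j^2\Pi_j$, where
$$\sigma_j^2=\frac{P_j}{\nu w_j},\qquad\mathbb E'\|U_j\|^2\le\|\delta_j\|^2+P_j\sigma_j^2\lesssim\frac{\Lambda^2P_j^2}{\nu w_j}.\tag{10}$$
The last inequality uses (7), (8) and $w_j\le3$. Let $(U_j')$ come from an independent repetition.

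*Step 4: the quadratic term.* Let $W_j=\frac12\Pi_j+\Pi_{>j}$. By symmetry, $\frac12T_2[\delta,\delta]=\sum_{j\ge0}T_2[\delta_j,W_j\delta]$. Define
$$M_2=\sum_{j\le J}T_2[U_j,W_j\,\cdot\,].$$
By (8), the bias of $M_2\delta$ is $O(\Lambda^2P_J^{-2\alpha})$. By (10), Minkowski's inequality, and $w_j^{-1/2}\le J-j+1$,
$$\frac{\mathbb E'\|M_2\|^2}{\nu}\lesssim\frac{\Lambda^2}{\nu^2}\Big(\sum_{j\le J}(J-j+1)P_j\Big)^2\lesssim\frac{\Lambda^2P_J^2}{\nu^2}.$$
By (7), this quantity and the squared bias are both $O(\Lambda^4q_\nu)$.

By independence and (3), the conditional variance of $M_2\delta$ is at most a constant times
$$Y=\frac1\nu\sum_{j\le J}\frac{P_j\|\delta_{\ge j}\|^2}{w_j}.$$

- If $\alpha<1/2$, then (8) and $1/w_j\le(J-j+1)^2$ give $Y\lesssim\Lambda^2P_J^{1-2\alpha}/\nu\asymp\Lambda^2q_\nu$.
- If $\alpha>1/2$, then (8) and $1/w_j\le(j+1)^2$ give $Y\lesssim\Lambda^2P_0^{1-2\alpha}/\nu\asymp\Lambda^2q_\nu$.
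- If $\alpha=1/2$, then $P_0\|\delta\|^2\lesssim\Lambda^2$. Exchanging sums gives $\sum_{j\ge1}P_j\|\delta_{\ge j}\|^2\le4\sum_kk\langle\delta,e_k\rangle^2\le16$. Using $1/w_j\le J+1$, we obtain $Y\lesssim\Lambda^2(\log\nu)/\nu$.

This proves (9) for $k=2$.

*Step 5: the cubic term.* This step is needed only when $\alpha<1/2$. Put $W_{ij}=W_j$ for $i<j$, and $W_{jj}=\frac16\Pi_j+\frac12\Pi_{>j}$. Sorting the three block indices gives
$$\tfrac16T_3[\delta,\delta,\delta]=\sum_{i\le j}T_3[\delta_i,\delta_j,W_{ij}\delta],$$
and the series converges absolutely by (8). Define
$$B_{ij}=P_i^{-2\alpha}P_j^{-4\alpha},\qquad t_{ij}=\frac{P_i^{2+2\alpha}P_j^{1+2\alpha}}{\nu^2},\qquad M_3=\sum_{i\le j:\ t_{ij}\le1}T_3[U_i,U_j',W_{ij}\,\cdot\,].$$
Since $P_i^{2+2\alpha}\ge\nu$, every retained pair has $P_j^{1+2\alpha}\le\nu$, and hence $j\le J$.

An omitted term has squared norm $O(\Lambda^6B_{ij})$. In particular, the terms with $j>J$ have total norm $O(\Lambda^3P_J^{-2\alpha})$, whose square is $O(\Lambda^6q_\nu)$.

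For a retained pair, the error is
$$T_3[U_i-\delta_i,\delta_j,W_{ij}\delta]+T_3[U_i,U_j'-\delta_j,W_{ij}\delta].$$
By (3), (8) and (10), its conditional second moment is at most a constant times
$$\big(\sigma_i^2\|\delta_j\|^2+\sigma_j^2\,\mathbb E'\|U_i\|^2\big)\|\delta_{\ge j}\|^2\lesssim\Lambda^4(J+1)^2\frac{P_i^2P_j^{1-2\alpha}}{\nu^2}=\Lambda^4(J+1)^2t_{ij}B_{ij}.$$
For the first summand we used $P_iP_j^{-2\alpha}\le P_i^3/\nu\le P_i^2P_j/\nu$. Since $P_j^{1+2\alpha}\le\nu$, we also have
$$\frac{\mathbb E'\|T_3[U_i,U_j',W_{ij}\,\cdot\,]\|^2}{\nu}\lesssim\Lambda^4(J+1)^2\frac{P_i^2P_j^2}{\nu^3}\le\Lambda^4(J+1)^2t_{ij}B_{ij}.$$

Let $\gamma=6\alpha/(4\alpha+3)\in(0,1)$. The exponents of $P_i$ and $P_j$ in $B_{ij}t_{ij}^\gamma$ sum to zero, and that of $P_i$ is positive. Therefore, for $i\le j$,
$$B_{ij}\min\{1,t_{ij}\}\le B_{ij}t_{ij}^\gamma=\nu^{-2\gamma}(P_i/P_j)^{(4\alpha^2+6\alpha)/(4\alpha+3)}\le\nu^{-2\gamma}.$$
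There are at most $(J+1)^2$ pairs with $j\le J$. By Minkowski's inequality, they contribute $O(\Lambda^6(J+1)^6\nu^{-2\gamma})$ to the left side of (9). This is $O(\Lambda^6q_\nu)$, because
$$2\gamma=\frac{12\alpha}{4\alpha+3}>\frac{4\alpha}{2\alpha+1}.$$
This proves (9) for $k=3$. ∎

### A.4 Proof of Theorem 4.5

If $\nu<3$ or $r_\nu>1$, then $\psi_n\gtrsim1$. Theorem 3.3 and (5) give $\operatorname{Reg}(x^*(z))\lesssim1$, so the claim holds.

Otherwise, write $r=r_\nu$ and $\psi=\psi_\nu\asymp\psi_n$. We have $b_i=c(x_{i-1})+\zeta_i+\omega_i$, where $\zeta_i$ is the error in Step 2 of the procedure and $\omega_i$ is the error of $\hat Q$. Lemma 4.4 gives $\mathbb E\|\omega_i\|^2\lesssim\psi$. Applying Lemma 4.3 conditionally on the past and using (4), we obtain
$$\mathbb E\|\zeta_i\|^2\lesssim r^2,\qquad\mathbb E\big[\|\delta\|^2\|\zeta_i\|^2\big]+\mathbb E\|\zeta_i\|^4\lesssim\frac{\kappa r^2}{\nu}+\frac{\kappa^2}{\nu^2}\lesssim\psi.\tag{11}$$

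Let $v_i=b_i-c(x^*)$. By (5) and Theorem 3.3, $\|v_0\|\lesssim\|\delta\|$ and $\|v_i-\zeta_i-\omega_i\|\lesssim\|\delta\|\|v_{i-1}\|$. Induction gives, for $i\ge1$,
$$\|v_i-\zeta_i\|\lesssim\|\delta\|^{i+1}+\sum_{l\le i}\|\omega_l\|+\|\delta\|\sum_{l<i}\|\zeta_l\|.$$
Since $m+1\ge s$, it follows that
$$\mathbb E\|v_m-\zeta_m\|^2\lesssim\psi,\qquad\mathbb E\|v_{m-1}\|^2\lesssim r^2+\psi.\tag{12}$$

For any vectors $v$ and $\zeta$, we have $\min\{1,\|v\|\}\|v\|\le4\|\zeta\|^2+2\|v-\zeta\|$. To see this, consider which of $\|\zeta\|$ and $\|v-\zeta\|$ is larger. Theorem 3.3, Minkowski's inequality, (11) and (12) now give
$$\big(2\,\mathbb E\operatorname{Reg}(x_m)\big)^{1/2}\le\big(\mathbb E\|H^{-1/2}\zeta_m\|^2\big)^{1/2}+C\sqrt\psi.$$

Let $\Delta=\min\{1,\|\delta\|+\|v_{m-1}\|\}$. Assumption 3.2 gives $\|H_m-H\|+\|D_m-D\|\lesssim\Delta$. By Lemma 4.3, the conditional root mean square of $H^{-1/2}\zeta_m$ is at most
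$$\frac{\|H^{-1/2}H_m^{1/2}\|\,N(H_m^{-1/2}D_m)}{\sqrt{\nu_m}}\le\frac{N(H^{-1/2}D)+C\sqrt\kappa\,\Delta}{\sqrt{\nu_m}}.$$
By (4), (12) and $r\le1$, we have $\kappa\,\mathbb E\Delta^2/\nu_m\lesssim\psi$. Hence
$$\big(\mathbb E\operatorname{Reg}(x_m)\big)^{1/2}\le\sqrt{\Phi/\nu_m}+C\sqrt\psi.$$
Square this using $(a+b)^2\le\sqrt{1+\eta}\,a^2+C_\eta b^2$, and recall that $\nu_m\ge n/\sqrt{1+\eta}$. ∎

### A.5 Proof of Theorem 4.6 and Corollary 4.7

Take $\mathbb X=\mathbb R^d$ and $f(x,\theta)=\frac\rho2\|x\|^2-\rho x_1G(\theta)$ for a real function $G$. Then
$$\operatorname{Reg}(\hat x)\ge\tfrac\rho2\big(\hat x_1-G(\theta^*)\big)^2,\qquad\Phi(\theta^*)=\tfrac\rho2\|\nabla G(\theta^*)\|^2.$$
Each $G$ below carries a small constant factor $c_0>0$, chosen so that Assumption 3.2 holds. It suffices to find one $G$ for each of the two terms of $\psi_n$. In Setting F, read $\alpha=0$ in sums over coordinates.

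All our priors are supported on finitely many coordinates, and we restrict the $a_t$ to those coordinates. We include the procedure's random seed in the data. For any sequential design, the likelihood ratio of $\theta$ against $0$ is
$$\mathcal L_\theta=\exp\Big(\sum_ty_t\langle a_t,\theta\rangle-\tfrac12\theta^\top V\theta\Big),\qquad V=\sum_ta_ta_t^\top,\qquad\operatorname{Tr}V\le n.$$

**The term $q_n$.** Let $G(\theta)=c_0\|\theta\|^2$ and $h=1/(4\sqrt n)$. For a finite family $(\tau_k)$, write $S_j=\sum_k\tau_k^j$, and suppose that
$$\tau_k\ge h,\qquad\sum_kk^{2\alpha}\tau_k^2\le\tfrac1{64},\qquad nS_4\le2^{-15}S_1^2.\tag{13}$$
For $u\in[0,h]$, let the prior $\pi_u$ have independent coordinates $\theta_k\sim\mathcal N(0,(\tau_k+u)^2)$. Let $\mathbb P_u$ be the resulting law of the data.

We first show that $\mathbb P_0$ and $\mathbb P_h$ are close. Put $\Gamma=\operatorname{diag}(\tau_k+u)$ and $Z=\Gamma^{-1}\theta$. The score of the prior is
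$$X=\partial_u\log\pi_u(\theta)=Z^\top\Gamma^{-1}Z-\operatorname{Tr}\Gamma^{-1}.$$
It has mean zero and variance $2\operatorname{Tr}\Gamma^{-2}$. Given the data, $Z$ is Gaussian with covariance $(I+\Gamma V\Gamma)^{-1}=I-K$, where $0\preceq K\preceq\Gamma V\Gamma$. The variance formula for Gaussian quadratic forms gives
$$\begin{aligned}\operatorname{Var}(X\mid\text{data})&\ge2\operatorname{Tr}\big[(\Gamma^{-1}(I-K))^2\big]\\&\ge2\operatorname{Tr}\Gamma^{-2}-4\operatorname{Tr}(\Gamma^{-1}K\Gamma^{-1})\ge2\operatorname{Tr}\Gamma^{-2}-4n.\end{aligned}$$
By the law of total variance, $\mathbb E[X\mid\text{data}]$ has second moment at most $4n$. This conditional mean is the score of $\mathbb P_u$. Therefore
$$\operatorname{TV}(\mathbb P_0,\mathbb P_h)\le\tfrac12\int_0^h\sqrt{4n}\,du=\tfrac14.$$

The means of $\|\theta\|^2$ under $\pi_0$ and $\pi_h$ differ by at least $2hS_1$, and both variances are at most $32S_4$. Let $E_u$ be the set of $\theta\in\Theta$ for which $\|\theta\|^2$ is within $hS_1/2$ of its mean under $\pi_u$. By (13) and the Markov and Chebyshev inequalities, $\pi_u(E_u)\ge7/8$. On $E_u$ we have $\|\theta\|^2\le5S_2$, and so $\Phi\lesssim S_2$.

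Test $u=0$ against $u=h$ by comparing $\hat x_1/c_0$ with the midpoint of the two means. For one of the two values of $u$, the test errs with probability at least $3/8$. With probability at least $1/4$, it errs while $\theta\in E_u$, and then $|\hat x_1-G(\theta)|\ge c_0hS_1/2$. Thus some $\theta^*\in E_u$ has
$$\mathbb E\operatorname{Reg}(\hat x)\gtrsim S_1^2/n,\qquad\Phi(\theta^*)/n\lesssim S_2/n.$$

It remains to choose the $\tau_k$.

| Case | Indices | $\tau_k^2$ |
|---|---|---|
| Setting F | $k\le P=p$ | $2^{-15}P/n$ |
| $\alpha>1/2$ | $k\le P=\lfloor n^{1/(2\alpha+2)}\rfloor$ | $2^{-15}P/n$ |
| $0<\alpha<1/2$ | $k\le P=\lfloor(n/4)^{1/(2\alpha+1)}\rfloor$ | $1/(16n)$ |
| $\alpha=1/2$ | $n^{1/3}\le k\le n^{2/5}$ | $1/(64k^2\log n)$ |

In the first three rows, the common value $\tau$ satisfies $\tau\ge h$, $P^{2\alpha+1}\tau^2\le1/64$ and $n\tau^2\le2^{-15}P$ for large $P$. These imply (13). Also $S_1^2/n=P^2\tau^2/n\asymp q_n$ and $S_2/S_1^2=1/P$.

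In the last row, $S_1\asymp\sqrt{\log n}$, while $S_2\to0$ and $nS_4\to0$. So (13) holds for large $n$, and $S_1^2/n\asymp q_n$.

In every case $S_2/S_1^2\to0$, so the term $A\Phi/n$ is eventually negligible.

**The term $r_n^{2s}$.** Let $P=p$ in Setting F and $P=\lfloor n^{1/(2\alpha+2)}\rfloor$ in Setting I. Put $R=P/(2\sqrt n)\asymp r_n$. The ball of radius $R$ in the first $P$ coordinates lies in $\Theta$. By the volume bound, it contains an $R/2$-separated set $\mathcal C$ of $2^P$ points. Give $\theta^*$ the uniform prior on $\mathcal C$, and let $w(\vartheta)\propto\mathcal L_\vartheta$ be the posterior weights.

We first show that the posterior is diffuse under every design, by comparison with a Gaussian mixture. Let $\pi=\mathcal N(0,\tau^2I_P)$ with $\tau^2=R/\sqrt n$. The ratio $\mathcal L_\vartheta/\int\mathcal L\,d\pi$ equals the posterior density under $\pi$ divided by the prior density. Bounding the former by its maximum gives, for $\vartheta\in\mathcal C$,
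$$\frac{\mathcal L_\vartheta}{\int\mathcal L\,d\pi}\le\det(I+\tau^2V)^{1/2}e^{R^2/(2\tau^2)}\le\exp\Big(\frac{\tau^2n}2+\frac{R^2}{2\tau^2}\Big)=e^{P/2}.$$
Changing measure to $\theta=0$, under which $\int\mathcal L\,d\pi$ has mean one, we obtain
$$\mathbb E\max_\vartheta w(\vartheta)=2^{-P}\,\mathbb E_{\theta=0}\max_\vartheta\mathcal L_\vartheta\le(\sqrt e/2)^P.\tag{14}$$
In particular, every estimator of $\theta^*$ has error at least $R/4$ with probability tending to one. This justifies the claim about the quartic term in Section 1.

Next we choose signs on $\mathcal C$ that are balanced for all possible posteriors at once. Every level set $\{w>t\}$ is the positivity set of a polynomial of degree at most two. Such sets have VC dimension at most $(P+1)^2$, which bounds the dimension of the space of these polynomials. By Sauer's lemma, they cut out at most $(2^P+1)^{(P+1)^2}\le2^{(P+1)^3}$ subsets $S$ of $\mathcal C$.

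For independent uniform signs $\lambda(\vartheta)$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_{\vartheta\in S}\lambda(\vartheta)\Big|>|S|/4\Big)\le2e^{-|S|/32}.$$
Let $K_0=32(P+1)^3$. A union bound over the sets with $|S|\ge K_0$ shows that some fixed choice of signs satisfies $|\sum_S\lambda|\le|S|/4+K_0$ for all of these subsets $S$. This choice does not depend on the procedure. Applying the bound to $S=\{w>t\}$ and integrating over $0<t<\max w$ gives
$$\big|\mathbb E[\lambda(\theta^*)\mid\text{data}]\big|\le\tfrac14+K_0\max_\vartheta w(\vartheta).$$
By (14), the right side has mean at most $1/2$ for large $P$. So every estimate of $\lambda(\theta^*)$ has Bayes mean squared error at least $1/2$.

Let $\chi(\theta)=\varphi(\|\theta\|^2)$, where $\varphi$ is smooth, equals one near zero, and vanishes on $[1/64,\infty)$. Put
$$G(\theta)=c_0R^s\sum_{\vartheta\in\mathcal C}\lambda(\vartheta)\,\chi\big((\theta-\vartheta)/R\big).$$
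The summands have disjoint supports. Hence $\|G^{(j)}\|\lesssim c_0R^{s-j}$ for $j\le m+1$, with constants free of $P$. Since $R\le1$ and $\min\{R^{s-m},R^{s-m-1}t\}\le t^{s-m}$ for $t>0$, Assumption 3.2 holds.

On $\mathcal C$ we have $G=c_0R^s\lambda$ and $\nabla G=0$. So some $\theta^*\in\mathcal C$ has $\Phi(\theta^*)=0$ and $\mathbb E\operatorname{Reg}(\hat x)\gtrsim R^{2s}\asymp r_n^{2s}$. This proves Theorem 4.6.

**The corollary.** The upper bound follows from Theorem 4.5 and $\Phi\lesssim1$. The lower bound $\psi_n$ is Theorem 4.6 with $A=0$.

For the term $1/n$, take $G(\theta)=c_0\theta_1$ and restrict $\theta^*$ to the first coordinate axis. Every design has Fisher information at most $n$ for $\theta_1$. Fix a smooth prior density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality bounds the Bayes mean squared error for $\theta_1$ below by $1/(n+I_0)$. The Bayes regret is therefore at least $\Phi/(n+I_0)$, where $\Phi=\rho c_0^2/2$. This also proves the claim about the leading constant. ∎

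### A.6 Proof of Theorem 5.1

Let $\ell=\lfloor(\log_2n)/(2\alpha+1)\rfloor$, $P=2^\ell$, and $R=\ell^{-\alpha}/2$. Let $\Pi$ project onto the first $\ell$ coordinates. Choose $R/2$-separated points $\vartheta^1,\dots,\vartheta^P$ of norm at most $R$ in the range of $\Pi$. Use the objective of Appendix A.5 with
$$G(\theta)=c_0R^s\sum_{k=1}^P\chi\big((\Pi\theta-\vartheta^k)/R\big)\,\theta_{\ell+k}.$$
Thus the first $\ell$ coordinates select which later coordinate matters. The summands have disjoint supports, and $\|G^{(j)}\|\lesssim c_0R^{s-j}$ on the unit ball for $j\le m+1$. Assumption 3.2 therefore holds as before.

For a design chosen in advance, some $k\le P$ satisfies $\mathbb E\sum_t\langle a_t,e_{\ell+k}\rangle^2\le n/P$. Let $h=2^{-\alpha-1}\sqrt{P/n}$ and $\theta^\pm=\vartheta^k\pm he_{\ell+k}$. Both points lie in $\mathcal E_\alpha$, because $\ell^\alpha R=1/2$ and $(\ell+k)^\alpha h\le(2P)^\alpha h\le1/2$.

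The Kullback–Leibler divergence between the two laws of the data is at most $2h^2n/P\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $G(\theta^\pm)=\pm c_0R^sh$, at one of the two points we have $|\hat x_1-G(\theta^*)|\ge c_0R^sh$ with probability at least $1/4$. At that point,
$$\mathbb E\operatorname{Reg}(\hat x)\gtrsim R^{2s}h^2\asymp n^{-2\alpha/(2\alpha+1)}(\log n)^{-2\alpha s}.\qquad∎$$
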